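# Where Does Cautious Momentum Stop Accelerating?

Claude

*Autonomous unpublished manuscript*

## Abstract

Cautious momentum is the heavy-ball method with a sign gate: a coordinate moves only if its momentum agrees with its gradient. Consider time-varying quadratics with diagonal curvature ratio $\kappa$ and relative coordinate coupling $\rho=\theta/\sqrt\kappa$. One tuning is known to use $O(\sqrt\kappa\log\kappa)$ gradient evaluations per digit of accuracy for $\theta\le0.1865$, and to admit divergence for $\theta\ge0.4$. We determine the exact threshold and the optimal rate as $\kappa\to\infty$. For every normalized step size in $(0,1)$, an explicit constant separates accelerated convergence from divergence. For the earlier tuning it is $0.3506\ldots$, and the factor $\log\kappa$ is unavoidable. Over all constant step sizes and momentum parameters, the critical coupling is

$$\theta_c=\frac{2}{\sqrt{12+3\pi}}=0.4320\ldots.$$

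Below $\theta_c$, the best tuning needs $\Theta(\sqrt{\kappa\log\kappa})$ evaluations per digit, uniformly in the dimension. Above $\theta_c$, it needs $\Theta(\kappa)$, as gradient descent does. One family of scalar cycles provides both the Lyapunov function and the divergent Hessian sequences.

## 1 Introduction

Momentum accelerates the minimization of a fixed quadratic (Polyak, 1964), but this gain is fragile when the curvature changes. The cautious rule of Liang et al. (2026) freezes every coordinate whose momentum disagrees with its gradient, and lets the momentum buffer continue to evolve. With diagonal Hessians, no coordinate can then start a step directed away from the minimizer. Off-diagonal entries remove this protection, because they can change the sign of a gradient coordinate.

Anonymous (2026) quantified this effect for the tuning $\eta=1/(16L)$, $\beta=1-1/(4\sqrt\kappa)$. Write the relative coupling as $\rho=\theta/\sqrt\kappa$. Their main theorem gives the complexity $O(\sqrt\kappa\log(2+\kappa)\log(1/\varepsilon))$ for $\theta\le373/2000$, and a divergent example for $\theta\ge2/5$ and large $\kappa$. They ask for the exact thresholds, and whether a different tuning tolerates more coupling.

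**Main question.** *At what coupling does cautious momentum lose acceleration, and how fast can it be made on either side of that value?*

### 1.1 Our Contributions

Theorems 2.1 and 2.2 answer this question for large $\kappa$.

1. **The exact threshold for each step size.** For $M=\eta L\in(0,1)$, we give a formula for a constant $\theta_*(M)$. The method accelerates below it and can diverge above it. In particular, $\theta_*(1/16)=0.3506\ldots$, which closes the earlier gap.
2. **A faster rate that no tuning improves.** The choice $1-\beta=\sqrt{(\log\kappa)/\kappa}$ gives the complexity $O(\sqrt{\kappa\log\kappa}\,\log(1/\varepsilon))$. No constant tuning has a better order, even in one dimension.
3. **The exact threshold over all tunings.** This rate is attainable for every $\theta<\theta_c$. For every $\theta>\theta_c$, all constant tunings need $\Omega(\kappa)$ evaluations per digit.

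### 1.2 Related Work

**Gated momentum.** Liang et al. (2026) prove descent properties of cautious optimizers, and Chang & Yuan (2025) give a stochastic counterexample for Cautious Adam. The closest work is Anonymous (2026). We take from it the model, the summation of a scalar Lyapunov inequality over coordinates, and the logarithmic estimate of the wait after a crossing. The shape of our cycles and the use of geometrically weighted shifted copies also come from that paper. The new steps are the identification of the extremal cycles, a Lyapunov function that matches them exactly, and lower bounds for all tunings.

**Dissipativity and robustness.** Our Lyapunov function joins two constructions in the spirit of Willems (1972): a required supply for motion toward the minimizer and an available storage for motion away from it. Necessity of small-gain conditions under time-varying uncertainty goes back to Shamma (1991) and Megretski & Treil (1993). Kharitenko & Scherer (2022) show that a multiplier test becomes exact when the dimension is unrestricted. Our threshold is exact for a similar reason.

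**Sharp results for heavy-ball.** Ungated heavy-ball does not accelerate on smooth strongly convex functions (Goujaud et al., 2025). Hernanz (2026) finds its best rate constant on that class, and Pasechnyuk-Vilensky & Takáč (2026) characterize its convergent tunings. The latter start extremal trajectories from rest by adding one large coordinate, a device that we also use. These results concern the ungated method on a fixed objective.

## 2 Coordinate coupling and main results

### 2.1 Problem setting and algorithm

The gradient at iteration $t$ is $g_t=H_t(x_t-x^\star)$, where $H_t$ is symmetric with diagonal part $D_t$. A Hessian sequence is *admissible* if, for all $t$,

$$\mu I\preceq D_t\preceq LI,\qquad \big\|D_t^{-1/2}(H_t-D_t)D_t^{-1/2}\big\|_{\rm op}\le\rho<1. \tag{2.1}$$

It may depend on the trajectory. A *tuning* is a pair $\eta>0$, $\beta\in[0,1)$. Starting from $v_0=0$, the method is

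$$v_{t+1}=\beta v_t+g_t,\qquad x_{t+1,i}=x_{t,i}-\eta v_{t+1,i}\mathbf 1\{v_{t+1,i}g_{t,i}>0\}. \tag{2.2}$$

We write

$$\kappa=L/\mu,\qquad \theta=\rho\sqrt\kappa,\qquad M=\eta L,\qquad m=\eta\mu,\qquad r=1-\beta.$$

Let $T_\varepsilon\in\mathbb N_0\cup\{\infty\}$ be the first time from which $\|x_t-x^\star\|_2\le\varepsilon\|x_0-x^\star\|_2$ holds in every finite dimension, for every admissible sequence and initial point. Our lower bounds concern

$$\mathcal T=\liminf_{\varepsilon\downarrow0}\frac{T_\varepsilon}{\log(1/\varepsilon)}.$$

### 2.2 Main results

We first define the threshold. For $M\in(0,1)$, set

$$\omega=2\arcsin\frac{\sqrt M}2,\qquad \phi_j=\frac{\cos((j+\frac12)\omega)}{\cos(\omega/2)},\qquad n=\min\{j\ge0:\phi_j\le0\}.$$

For $z=k+s$ with $k\in\mathbb N_0$ and $0\le s<1$, put $q_j=((1-s)\phi_j+s\phi_{j-1})_+$ and

$$A(z)=\sum_{j=0}^nq_j-s,\qquad P(z)=k+\sum_{j=0}^nq_j^2,\qquad C(z)=\sum_{j\ge1}(z-j)_+^2. \tag{2.3}$$

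Section 3.2 interprets these quantities. Define

$$\lambda_*(M)=\max_{c\ge0}\ \inf_{z\ge0}\frac{C(z)+c\,(A(z)^2-z^2)}{P(z)},\qquad \theta_*(M)=\sqrt{M\lambda_*(M)}. \tag{2.4}$$

**Theorem 2.1 (Exact threshold for each step size).** *Fix $M\in(0,1)$ and $\theta\ge0$. There is $K=K(M,\theta)\ge3$ with the following properties.*

(i) **Convergence at a sharp rate.** *Suppose $\theta<\theta_*(M)$ and $K/\kappa\le r\le1/K$. In every dimension, every admissible trajectory satisfies*

$$\|x_t-x^\star\|_2\le K\exp\Big(-\frac t{K\tau}\Big)\|x_0-x^\star\|_2\quad(t\ge0),\qquad \tau=\kappa r+\frac{\log(\kappa r)}r. \tag{2.5}$$

*Conversely, $\mathcal T\ge\tau/K$.*

(ii) **Divergence.** *Suppose $\theta>\theta_*(M)$, $\kappa\ge K$ and $r\le1/K$. In some dimension at most $K$, there are an initial point and a predetermined, eventually periodic admissible sequence along which the error grows geometrically.*

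(iii) **Values of the threshold.** *We have $0<\theta_*(M)<\theta_c$ and $\lim_{M\downarrow0}\theta_*(M)=\theta_c$. Moreover, $0.35060<\theta_*(1/16)<0.35065$.*

**Theorem 2.2 (Optimal tuning).** *Fix $\theta\ge0$ and let $\rho=\theta/\sqrt\kappa$. As $\kappa\to\infty$,*

$$\inf_{\eta>0,\ 0\le\beta<1}\mathcal T=\begin{cases}\Theta\big(\sqrt{\kappa\log\kappa}\big),&\theta<\theta_c,\\ \Theta(\kappa),&\theta>\theta_c,\end{cases}$$

*with constants depending only on $\theta$. In the first case, any fixed $M$ with $\theta_*(M)>\theta$, together with $r=\sqrt{(\log\kappa)/\kappa}$, gives $T_\varepsilon=O(\sqrt{\kappa\log\kappa}\,\log(1/\varepsilon))$ uniformly over $0<\varepsilon\le1/2$.*

### 2.3 Consequences of the main results

The tuning of Anonymous (2026) has $M=1/16$ and $r=1/(4\sqrt\kappa)$. Its convergence threshold is therefore $\rho=(0.3506\ldots+o(1))/\sqrt\kappa$. For every smaller fixed $\theta$, it has $\mathcal T=\Theta(\sqrt\kappa\log\kappa)$. Thus convergence and acceleration end at the same value of $\theta$.

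A smaller step size raises the tolerated coupling by any factor below $\theta_c/\theta_*(1/16)\approx1.23$. In particular, it restores acceleration at $\theta=2/5$. No constant tuning goes further.

These statements concern large $\kappa$, and we do not make $K$ explicit. In its smaller coupling range, the earlier convergence bound has explicit constants and holds for all $\kappa\ge1$.

## 3 How coupling affects the dynamics

### 3.1 Supply and cost

Take $x^\star=0$. For one coordinate, let $x$ be the error and $y=\eta v$ the scaled momentum. The scaled gradient is $h=ax+u$, where $a\in[m,M]$ is the diagonal entry of $\eta H_t$ and $u$ collects the off-diagonal terms. One iteration reads

$$p=\beta y+h,\qquad \sigma=\mathbf 1\{ph>0\},\qquad (x^+,y^+)=(x-\sigma p,\ p). \tag{3.1}$$

We write $\Delta$ for the change over this iteration. Call $ax^2$ its *supply* and $e=u^2/(am)$ its *cost*. The coupling bound in (2.1) gives $\sum_iu_i^2/a_i\le\rho^2\sum_ia_ix_i^2$, that is,

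$$\sum_ie_i\le\lambda\sum_ia_ix_i^2,\qquad \lambda:=\theta^2/M. \tag{3.2}$$

Three elementary facts will be used throughout. First, $xh\le0$ forces $|u|\ge a|x|$, so

$$xh\le0\quad\Longrightarrow\quad x^2\le e. \tag{3.3}$$

Second, expanding (3.1) gives

$$\Delta(xy)=ax^2-\sigma p^2+xu-rxy. \tag{3.4}$$

Third, let $X,Y,\beta>0$. From $(-X,Y)$, apply $\ell$ iterations with $u=0$ and curvature

$$a^{(\ell)}=\frac{r\beta^\ell}{1-\beta^\ell}\,\frac YX. \tag{3.5}$$

The momentum decreases to exactly zero, so all these updates are rejected and the final state is $(-X,0)$. We call this *braking*.

### 3.2 Cycles that start and end at rest

Let $M\in(0,1)$. For $y\ge0$ and $x+y>0$, the *backward orbit* of $(x,y)$ is

$$\xi_0=x,\quad q_0=y,\qquad \xi_{j+1}=\xi_j+q_j,\quad q_{j+1}=(q_j-M\xi_{j+1})_+.$$

It runs the frictionless method backward at maximal curvature until the momentum vanishes. Put $\mathsf A(x,y)=x+\sum_jq_j$ and $\mathsf P(x,y)=\sum_jq_j^2$.

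The numbers $b_j=\sin(j\omega)/\sin\omega$ satisfy

$$b_{j+1}-b_j=\phi_j,\qquad \phi_{j-1}-\phi_j=Mb_j,\qquad Mb_j^2+\phi_j\phi_{j-1}=1. \tag{3.6}$$

By induction, up to and including the first index with $q_j=0$,

$$\xi_j=yb_j+x\phi_{j-1},\qquad q_j=(y\phi_j-Mxb_j)_+. \tag{3.7}$$

For $(x,y)=(-s,1)$, these are the numbers $q_j$ in (2.3). Also $q_{n+1}=0$, because $\omega<\pi/3$ implies $\phi_{n+1}<0$. Hence

$$A(k+s)=\mathsf A(-s,1),\qquad P(k+s)=k+\mathsf P(-s,1).$$

The *cycle of type* $z=k+s$ starts at rest at $A(z)$ and retraces this orbit to $(-s,1)$. Reversed gradients then carry it $k$ unit steps outward, and it brakes at $-z$. As $m,r\to0$, its supply tends to $P(z)$ and its cost to $C(z)$; see Section 5.2.

Set

$$\Phi_{\lambda,c}(z)=C(z)-\lambda P(z)+c\,(A(z)^2-z^2).$$

Then $\lambda_*$ is the largest $\lambda$ for which some $c\ge0$ makes $\Phi_{\lambda,c}$ nonnegative on $[0,\infty)$.

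**Lemma 3.1 (Cycle functions).** *The functions $A,P,C$ are continuous. The function $A$ is piecewise linear with slopes less than one, and*

$$0<A\le A(1)=b_n,\qquad 1<b_n^2\le\frac1M+\frac13.$$

*Thus $A(z)-z$ is strictly decreasing, with a unique zero $z_*\in(1,b_n]$. The maximum in (2.4) is attained, and $0<\lambda_*\le C(z_*)/P(z_*)$.*

The proof is in Appendix A.1.

### 3.3 Proof ideas

For small $M$, the cycle that preserves the error magnitude has $z_*\approx M^{-1/2}$. Its cost is about $z_*^3/3$. Its supply is about $(1+\pi/4)z_*$, the area of a rectangle and a quarter ellipse in the phase plane. Equality in (3.2) then suggests $\theta^2=1/(3(1+\pi/4))=\theta_c^2$.

Section 4 proves that no trajectory improves on combinations of the cycles above. It converts the inequality $\Phi_{\lambda_*,c}\ge0$ into a Lyapunov function, and adds a bounded term that decreases while a coordinate waits.

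Section 5 treats $\lambda>\lambda_*$. A growing and a shrinking cycle then combine into a trajectory whose supply pays for its cost. Shifted copies of that trajectory give admissible Hessians. Section 6 shows that any tuning with enough friction to escape this construction is slow.

## 4 Proof of accelerated convergence

Fix $M\in(0,1)$ and $\lambda<\lambda_*$, and assume $r\le1/4$. In this section and Appendix A, $K$ denotes constants depending only on $M$ and $\theta$.

### 4.1 A storage function at the threshold

**Lemma 4.1 (Storage function).** *There is a function $S$ on $\mathbb R^2$ with $S(-x,-y)=S(x,y)$ and the following properties.*

- (S1) $\lambda_*(xy)_+\le S(x,y)\le K(x^2+y^2)$.
- (S2) *For fixed $x$, $S$ is nonincreasing in $y$ on $(-\infty,0]$ and nondecreasing on $[0,\infty)$. Also, $|S(x,y)-S(x,y')|\le K(|x|+|y|+|y'|)|y-y'|$.*
- (S3) *If $x,p>0$, then $S(x-p,p)\le S(x,(p-Mx)_+)-\lambda_*p^2$.*
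- (S4) *If $x\le0<p$, then $S(x-p,p)\le S(x,p)-\lambda_*p^2+x^2$.*

Appendix A.2 constructs $S$. These properties imply that every iteration satisfies

$$\Delta S\le-\lambda_*\sigma p^2+e+K(|x|+|y|+|u|)|u|. \tag{4.1}$$

Indeed, a rejected update has $p(p-\beta y)\le0$. Then $p$ lies between $0$ and $\beta y$, and (S2) gives $\Delta S\le0$.

For an accepted update, take $p,h>0$ by symmetry. If $x>0$, use (S3) and $(p-Mx)_+\le y_++|u|$. If $x\le0$, use (S4), (3.3) and $p\le y_++|u|$. In both cases,

$$S(x^+,y^+)\le S(x,y_++|u|)-\lambda_*p^2+e.$$

Now (4.1) follows from (S2), since $S(x,y_+)\le S(x,y)$.

### 4.2 Strict decrease below the threshold

Choose $\nu>0$ with $(1+3\nu)\lambda\le\lambda_*-6\nu$, and set

$$U_0=S-(\lambda_*-5\nu)xy+\nu(x^2+y^2).$$

By (S1), $\nu(x^2+y^2)\le U_0\le K(x^2+y^2)$. We measure error terms by

$$G=\sigma(p^2+|xp|)+ax^2+ry^2+e,\qquad \delta=\sqrt r+\sqrt{m/r}.$$

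**Lemma 4.2 (Strict decrease).** *Every iteration satisfies*

$$\Delta U_0\le-(\nu-K\delta)G-(\lambda_*-6\nu)ax^2+(1+3\nu)e.$$

*Proof.* Since $u^2=ame$ and $a\le1$,

$$|xu|=\sqrt m\sqrt{ax^2e},\qquad |yu|\le\sqrt{m/r}\sqrt{ry^2e},\qquad u^2\le me.$$

Each of these is at most $\delta G$.

We also have $rxy\le\delta G$. It suffices to check this for $x,y>0$. If $h>0$, the update is accepted with $p\ge\beta y$, so $rxy\le(r/\beta)\sigma|xp|\le\sqrt r\,G$. If $h\le0$, then (3.3) gives $rxy\le\sqrt r\sqrt{e\cdot ry^2}\le\sqrt r\,G$.

Next, $\Delta(y^2)\le\sigma p^2-ry^2$, because a rejected update has $|p|\le\beta|y|$. Moreover,

$$\Delta(x^2)=\sigma(p^2-2xp)\le3\sigma p^2-\sigma|xp|+2e.$$

This is immediate unless $\sigma=1$ and $xp\le0$. In that case it follows from $3|xp|\le2x^2+2p^2$ and (3.3). Therefore

$$\Delta(x^2+y^2)\le-G+5\sigma p^2+ax^2+3e.$$

Combine this with (4.1) and (3.4). The terms in $\sigma p^2$ outside $G$ cancel, which proves the lemma. □

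### 4.3 Accounting for the waiting time

The quantity $G$ can be as small as $mx^2$, so Lemma 4.2 alone does not yield acceleration. Define

$$\frac1\gamma=\frac{2r}m+\frac{1+2\log(1+r/m)}r.$$

Then $\gamma\le m/(2r)$ and $\gamma\le r$, so $\gamma^2\le m$.

**Lemma 4.3 (Waiting-time correction).** *There is a function $\Psi$ with $0\le\Psi(x,y)\le x^2$ such that every iteration satisfies $\Delta\Psi\le-\gamma(x^2+y^2)+6G$.*

*Proof.* Write $w_-=\max\{-w,0\}$. Let $\psi$ be the continuous function that vanishes on $[\gamma,\infty)$, is constant on $(-\infty,-1]$, and has derivative $-2/(m+rw_-)$ in between. Then

$$0\le\psi\le\frac{2\gamma}m+\frac2r\log\Big(1+\frac rm\Big)\le\frac1\gamma,\qquad |\psi'|\le\frac2m,\qquad |w\psi'(w)|\le\frac2r.$$

Set $\Psi(x,y)=\gamma x^2\psi(y/x)$, with $\Psi(0,y)=0$. This function is continuous and piecewise smooth, with $|\partial_x\Psi|\le4|x|$ and $|\partial_y\Psi|\le2\gamma|x|/m$.

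Let $p_0=\beta y+ax$. Passing from $(x,p_0)$ to $(x,p)$ increases $\Psi$ by at most $2\gamma|xu|/m\le ax^2+e$. The position update adds at most $4\sigma(|xp|+p^2)$. Together these contribute at most $4G$. Since $\gamma y^2\le G$, it remains to prove

$$\Psi(x,p_0)-\Psi(x,y)\le-\gamma x^2+G. \tag{4.2}$$

Assume $x\ne0$, and put $w=y/x$ and $w'=\beta w+m$. As $\psi$ is nonincreasing, the left side of (4.2) is at most $\gamma x^2(\psi(w')-\psi(w))$.

*Case 1: $w\le-1$.* Here $w'\ge w$, so the left side is nonpositive. Also $\gamma x^2\le ry^2\le G$.

*Case 2: $w>-1$ and $w'\le\gamma$.* From $\gamma\le m/(2r)$ we get $w\le\gamma$, and then $w'-w=m-rw\ge(m+rw_-)/2$. On $(w,w')$ we have $|\psi'|\ge2/(m+rw_-)$. Hence $\psi(w')-\psi(w)\le-1$.

*Case 3: $w'>\gamma$.* The left side is nonpositive, and $\gamma x^2\le xp_0$. If $xh\le0$, then $\gamma x^2\le e\le G$. If $xh>0$, then $xp>0$ implies acceptance, so $xp_0\le\sigma|xp|+|xu|\le G$. □

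### 4.4 Convergence at every iteration

Take the constant in Theorem 2.1 large enough that its condition on $r$ gives $K\delta\le\nu/2$ in Lemma 4.2. Set

$$V_t=\sum_i\Big(U_0+\frac\nu{12}\Psi\Big)(x_{t,i},y_{t,i}).$$

Sum Lemmas 4.2 and 4.3 over the coordinates. The terms in $G$ are nonpositive. By (3.2) and the choice of $\nu$, the supply terms absorb the cost terms. Thus

$$V_{t+1}\le V_t-\frac{\nu\gamma}{12}\big(\|x_t\|_2^2+\|y_t\|_2^2\big)\le\Big(1-\frac\gamma K\Big)V_t.$$

Finally, $V_t\ge\nu\|x_t\|_2^2$ and $V_0\le K\|x_0\|_2^2$. Since $r/m=\kappa r/M$ and $\kappa r\ge3$, we have $1/\gamma\le K\tau$. This proves (2.5). The matching lower bound is proved in Section 6.1.

## 5 Proof of divergence

A *loop* of length $N$ is a sequence $(a_t,u_t)\in[m,M]\times\mathbb R$, $0\le t<N$, that drives (3.1) from $(1,0)$ to $(\pm\Gamma,0)$ with $\Gamma>1$. It is *affordable at* $\lambda$ if

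$$\Gamma^2\sum_{t<N}e_t\le\lambda\sum_{t<N}a_tx_t^2. \tag{5.1}$$

### 5.1 From a scalar loop to admissible Hessians

**Lemma 5.1 (Realization).** *Let $\kappa>1$, and suppose a loop of length $N$ is affordable at $\lambda=\theta^2/M$. In dimension $2N+2$, some predetermined, eventually periodic admissible sequence has a trajectory with $v_0=0$ and $\|x_t\|_2\ge\Gamma^{t/N}$ for all $t$.*

*Proof.* Extend the loop to $t\ge0$ by $a_{t+N}=a_t$ and $(x,y,u)_{t+N}=\pm\Gamma(x,y,u)_t$. For $t<0$, put $(x,y,a,u)_t=(1,0,m,-m)$, which gives $h=0$. The extended sequence obeys (3.1) at all times.

Let $\vartheta=\Gamma^{1/N}$. The sequence $\vartheta^{-2t}(\lambda a_tx_t^2-e_t)$ is $N$-periodic for $t\ge0$. Its sum over one period is nonnegative by (5.1), because the weights for $0\le t<N$ lie in $[\Gamma^{-2},1]$.

For $0\le j<N$, give coordinate $j$ the curvature $a_{t-j}$ and the values $\vartheta^j(x,y,u)_{t-j}$. These coordinates start with zero momentum and satisfy (3.2) for all $t\ge N$. At time $t$, coordinate $t\bmod N$ has magnitude $\vartheta^t$.

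To cover $t<N$, add one coordinate with $u=0$ and zero initial momentum. From a nonzero position, at most one curvature leads exactly to zero, so we can keep this coordinate nonzero for $N$ iterations. After multiplying it by a large constant, (3.2) holds at all times.

Let $X_t$ and $U_t$ be the resulting position and perturbation vectors, and let $\Lambda_t$ be the diagonal matrix of curvatures. Inequality (3.2) says $\|\Lambda_t^{-1/2}U_t\|_2\le\rho\|\Lambda_t^{1/2}X_t\|_2$. Hence there is a symmetric matrix $Q_t$, a multiple of a reflection or of the identity, with

$$\|Q_t\|_{\rm op}\le\rho,\qquad Q_t\Lambda_t^{1/2}X_t=\Lambda_t^{-1/2}U_t.$$

Define

$$\eta H_t=\begin{pmatrix}\Lambda_t&\Lambda_t^{1/2}Q_t\Lambda_t^{1/2}\\ \Lambda_t^{1/2}Q_t\Lambda_t^{1/2}&\Lambda_t\end{pmatrix}.$$

These matrices satisfy (2.1) and generate the trajectory $(X_t,X_t)$.

For $t\ge N$, leave the added coordinate out of $Q_t$ and give it curvature $m$. The other positions and perturbations are multiplied by $\pm\Gamma$ in each period, so $Q_t$ can be chosen $N$-periodic. □

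### 5.2 An affordable loop above the threshold

**Lemma 5.2 (Fixed step size).** *Let $M_0\in(0,1)$ and $\lambda_0>\lambda_*(M_0)$. There are $\delta_0>0$ and $N$ such that a loop of length $N$ is affordable at $\lambda_0$ whenever $M\ge M_0-\delta_0$ and $m,r\le\delta_0$.*

*Proof.* Use the cycle functions for $M_0$. All limits are taken as $(m,r,\min\{M,M_0\})\to(0,0,M_0)$.

*One cycle.* Let $z=k+s$ with $0<s<1$, and let $(\xi_j,q_j)$ be the backward orbit of $(-s,1)$. Start from $(A(z),0)$ and proceed in three stages.

1. Run through the indices with $q_j>0$ in decreasing order, using $u=0$ and $a=\min\{(q_j-q_{j+1})/\xi_{j+1},M\}$. The quotient lies in $(0,M_0]$, and $\xi_{j+1}\ge1-s>0$. Near the limit all these updates are accepted, and the final state tends to $(-s,1)$.
2. Take $k$ steps with $a=m$ and $h=m^2y$. They are accepted, and each costs $(my-x)^2$. The state tends to $(-z,1)$ and the total cost to $C(z)$.
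3. Brake in $\ell$ steps, for a fixed $\ell>1/(M_0z)$. The curvature (3.5) tends to $1/(\ell z)\in(0,M_0)$.

Near the limit, all curvatures lie in $[m,M]$. The cycle starts and ends with zero momentum, so summing (3.4) shows that its supply tends to $P(z)$. By scaling and sign symmetry, cycles can be concatenated.

*Two cycle types.* Fix $\lambda'\in(\lambda_*,\lambda_0)$, and for $z\ne z_*$ put

$$R(z)=\frac{\lambda'P(z)-C(z)}{A(z)^2-z^2}.$$

There are $0<z_2<z_*<z_1$ with $R(z_2)>R(z_1)$. Otherwise $c=\sup_{0<z<z_*}R(z)$ would be finite, and positive because $C=0$ on $[0,1]$. It would give $\Phi_{\lambda',c}\ge0$ away from $0$ and $z_*$, hence everywhere, contradicting $\lambda'>\lambda_*$.

Let $\Gamma_i=z_i/A(z_i)$, so that $\Gamma_1>1>\Gamma_2$. By Lemma 3.1, $z/A(z)$ is strictly increasing on $(0,z_*)$. After a small perturbation, we may therefore assume that $z_1,z_2$ are not integers and that $\log\Gamma_2/\log\Gamma_1$ is irrational. There are then arbitrarily large integers $n_1,n_2$ with

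$$1<\Gamma:=\Gamma_1^{n_1}\Gamma_2^{n_2}<\sqrt{\lambda_0/\lambda'}.$$

*The loop.* Run $n_1$ cycles of type $z_1$, followed by $n_2$ cycles of type $z_2$. In the limit, a cycle of type $z$ from magnitude $X$ to magnitude $X'$ satisfies

$$\lambda'\cdot\text{supply}-\text{cost}=R(z)(X^2-X'^2).$$

Over the whole loop, these terms sum to

$$(R(z_2)-R(z_1))\Gamma_1^{2n_1}+R(z_1)-R(z_2)\Gamma^2.$$

Fix $n_1,n_2$ large enough that this is positive. Then (5.1) holds strictly at $\lambda_0$ in the limit, and therefore holds near the limit. □

Lemmas 5.1 and 5.2, with $M_0=M$ and $\lambda_0=\theta^2/M$, prove Theorem 2.1(ii).

### 5.3 Vanishing step sizes

**Lemma 5.3 (Small step size).** *Let $\theta>\theta_c$. Along any sequence with $\kappa\to\infty$, $M\to0$ and $r/\sqrt M\to0$, there is eventually a loop affordable at $\theta^2/M$.*

*Proof.* Since $\theta>\theta_c$, we can fix $\Gamma_0>1$ with $\Gamma_0^5/3<\theta^2(\Gamma_0+\pi/4)$.

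From $(1,0)$, use $a=M$ and $u=0$ until $x\le0$. With $w=y/\sqrt M$, these accepted updates read

$$w^+=w+\sqrt M\big(x-(r/\sqrt M)w\big),\qquad x^+=x-\sqrt M\,w^+.$$

This is a consistent Euler scheme with step $\sqrt M$ for $\dot x=-w$, $\dot w=x$. It converges to $(\cos,\sin)$ uniformly on bounded time intervals. The stage therefore ends with $x=o(1)$ and $y\sim\sqrt M$, and its supply is asymptotic to $\sqrt M\int_0^{\pi/2}\cos^2=(\pi/4)\sqrt M$.

Next take $\lceil\Gamma_0/\sqrt M\rceil$ steps with $a=m$ and $h=m^2y$. Each multiplies $y$ by $1-r+m^2$, so $y\sim\sqrt M$ throughout. The final position tends to $-\Gamma_0$. The cost $\sum(my-x)^2$ is asymptotic to $\Gamma_0^3/(3\sqrt M)$.

Finally, brake in $\lceil2/\sqrt M\rceil$ steps. The curvature (3.5) is asymptotic to $M/(2\Gamma_0)$, so it eventually lies in $[m,M]$. The supply of this stage is asymptotic to $\Gamma_0\sqrt M$. The choice of $\Gamma_0$ now gives (5.1). □

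## 6 Proof of optimality over all tunings

The following bounds use only one-dimensional problems, so they hold for every $\rho$. Appendix C proves them.

**Lemma 6.1 (Diagonal lower bounds).** *Let $\kappa\ge16$.*

- (a) *If $M>4$, then $\mathcal T=\infty$.*
- (b) *If $r^2\ge4m$, then $\mathcal T\ge r/(4m)$.*
- (c) *If $M\le4$ and $r\le\sqrt M/8$, then $\mathcal T\ge\dfrac{\log(1+r/m)}{4r\log(8/M)}$.*

### 6.1 The rate below the threshold

In the setting of Theorem 2.1(i), enlarge $K$ so that (c) applies. It bounds $\mathcal T$ below by a multiple of $\log(\kappa r)/r$. If $r^2\ge4m$, then (b) also gives $\mathcal T\ge\kappa r/4$. Otherwise $\kappa r<4/r\le4\log(\kappa r)/r$. In both cases $\mathcal T\ge\tau/K$.

For $\theta<\theta_c$, Theorem 2.1(iii), proved in Appendix B, provides $M$ with $\theta_*(M)>\theta$. The choice $r=\sqrt{(\log\kappa)/\kappa}$ has $\tau\le2\sqrt{\kappa\log\kappa}$. This gives the upper bound in the first case of Theorem 2.2.

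For the lower bound, take $\kappa\ge400$ and any tuning. By (a), assume $M\le4$. Then $r_0=\sqrt{m\log\kappa}$ satisfies $2\sqrt m\le r_0\le\sqrt M/8$ and $r_0/m\ge\sqrt\kappa$.

If $r\ge r_0$, then (b) gives $\mathcal T\ge\sqrt{\kappa\log\kappa}/8$. If $r<r_0$, use (c) and the fact that $\log(1+r/m)/r$ decreases in $r$:

$$\mathcal T\ge\frac{\sqrt{\kappa\log\kappa}}{8\sqrt M\log(8/M)}\ge\frac{\sqrt{\kappa\log\kappa}}{17}.$$

The last step uses $\sqrt M\log(8/M)\le2.1$.

### 6.2 The rate above the threshold

Let $\theta>\theta_c$. With $\beta=0$ the method is gradient descent, and $\eta=1/((1+\rho)L)$ gives $\mathcal T=O(\kappa)$.

Suppose the matching lower bound fails. Then some sequence of tunings has $\kappa\to\infty$ and $\mathcal T/\kappa\to0$. Part (a) gives $M\le4$, so $m\to0$. By (b), either $r/\sqrt M<2/\sqrt\kappa$ or $r/M\le4\mathcal T/\kappa$. Hence $r/\sqrt M\to0$. Pass to a subsequence with $M\to M_\infty\in[0,4]$.

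- If $M_\infty=0$, apply Lemma 5.3.
- If $0<M_\infty<1$, apply Lemma 5.2 with $M_0=M_\infty$ and $\lambda_0=\theta_c^2/M_\infty$. Here $\lambda_0>\lambda_*(M_0)$ by Theorem 2.1(iii).
- If $M_\infty\ge1$, apply Lemma 5.2 with $M_0=9/10$ and $\lambda_0=\theta_c^2/4>0.04$. For this $M_0$ we have $n=2$ and $z_*\le b_2=1.1$, so $\lambda_*(M_0)\le C(1.1)=0.01$.

In each case, some loop is eventually affordable at $\theta^2/M$. Lemma 5.1 then gives $\mathcal T=\infty$, a contradiction. This proves Theorem 2.2.

## 7 Conclusion

For large $\kappa$, optimally tuned cautious momentum passes from complexity $\sqrt{\kappa\log\kappa}$ to complexity $\kappa$ at $\rho\sqrt\kappa=2/\sqrt{12+3\pi}$. Each normalized step size in $(0,1)$ has its own exact threshold, given by (2.4).

We have not determined the behavior exactly at the critical values. Our divergent examples use a dimension that may grow as the threshold is approached, and they use changing Hessians. The thresholds in a prescribed dimension and for a single fixed Hessian are not settled here.

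## A Details of the accelerated convergence proof

### A.1 The cycle functions

We prove Lemma 3.1. As $s\uparrow1$, the numbers $q_0,\dots,q_n$ tend to $1,\phi_0,\dots,\phi_{n-1}$. This gives continuity of $A$ and $P$ at the integers. Continuity elsewhere, and continuity of $C$, are clear. Also $A\ge q_0-s>0$.

By (3.6) and (3.7),

$$A(k+s)=\xi_n+q_n=\max\{b_n-s\phi_{n-1},\ b_{n+1}-s\phi_n\}.$$

This is convex in $s$ and equals $b_n$ at both endpoints, so $A\le b_n$. The first slope is negative. Since $(n+\frac12)\omega<\pi/2+\omega$, the second satisfies $-\phi_n<\sin\omega/\cos(\omega/2)=\sqrt M<1$.

As $\phi_1=1-M>0$, we have $n\ge2$ and $b_n\ge b_2=2-M>1$. Moreover,

$$b_n^2\le\frac1{\sin^2\omega}=\frac1M+\frac1{4-M}\le\frac1M+\frac13.$$

The infimum in (2.4) is upper semicontinuous in $c$. Evaluation at any $z>z_*$ shows that it tends to $-\infty$ as $c\to\infty$, so the maximum is attained. Evaluation at $z_*$ gives the upper bound on $\lambda_*$.

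For positivity, fix $z'\in(1,z_*)$ and take $c>0$ so small that $C(z)\ge2cz^2$ on $[z',\infty)$. The numerator in (2.4) is at least $cz^2$ there, and has a positive minimum on $[0,z']$. Since $P(z)\le z+n+1$, the infimum is positive. □

### A.2 Construction of the storage function

We prove Lemma 4.1. Let $c$ attain the maximum in (2.4), so that $\Phi_{\lambda_*,c}\ge0$. At $z=1$, this inequality reads $c(b_n^2-1)\ge\lambda_*(1+P(0))$. Since $b_n^2-1<1/M$,

$$\frac cM\ge\lambda_*P(0)=\lambda_*\sum_{j=0}^{n-1}\phi_j^2. \tag{A.1}$$

Put $\chi(w,y)=(\lambda_*+c)y^2+2cwy-w^2$ and define

$$S_{\rm in}(x,y)=c\,\mathsf A(x,y)^2-\lambda_*\mathsf P(x,y)\qquad(y\ge0,\ x+y>0),$$

$$S_{\rm out}(x,y)=cx^2+\sum_{j\ge0}\chi(x+jy,y)_+\qquad(x,y\ge0).$$

Set $S(x,y)=S_{\rm in}(|x|,|y|)$ if $xy>0$, and $S(x,y)=S_{\rm out}(|x|,|y|)$ otherwise.

For $w,y\ge0$, we have $\chi(w,y)>0$ exactly when $w<(c+\sqrt{c^2+c+\lambda_*})\,y$. So the positive terms in $S_{\rm out}$ form an initial segment of bounded length. Both $S_{\rm in}$ and $S_{\rm out}$ are continuous, are quadratic forms on finitely many sectors, and equal $cx^2$ at $y=0$. This gives the upper bound in (S1) and the Lipschitz bound in (S2).

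**Monotonicity of $S_{\rm out}$.** Let $w=x+jy$ and suppose $\chi=\chi(w,y)>0$. Homogeneity gives

$$y\,\frac{d}{dy}\chi(x+jy,y)=2\chi-2x(cy-w).$$

This is positive if $w\ge cy$. If $w<cy$, it is nonnegative because $x(cy-w)\le w(cy-w)\le\chi$.

**Monotonicity of $S_{\rm in}$.** Let $x,y>0$, and let $\ell$ be the first index with $q_\ell=0$. By (3.7), we have $1\le\ell\le n$, $\mathsf A=yb_\ell+x\phi_{\ell-1}$ and $Mxb_\ell\ge y\phi_\ell$. Since $\phi_{\ell-1}>0$, (3.6) gives

$$M\mathsf Ab_\ell\ge y\,(Mb_\ell^2+\phi_\ell\phi_{\ell-1})=y.$$

Also $q_j\le y\phi_j$ for $j<\ell$. In the interior of each sector, (A.1) therefore gives

$$\tfrac12\partial_yS_{\rm in}=c\,\mathsf Ab_\ell-\lambda_*\sum_{j<\ell}q_j\phi_j\ge y\Big(\frac cM-\lambda_*P(0)\Big)\ge0.$$

This completes (S2).

**Inward steps.** For $x,p>0$, the state following $(x-p,p)$ on its backward orbit is $(x,(p-Mx)_+)$. Hence

$$S_{\rm in}(x-p,p)=S(x,(p-Mx)_+)-\lambda_*p^2.$$

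This proves (S3) when $p<x$. For $p\ge x$, homogeneity reduces the claim to $S_{\rm out}(s,1)\le S_{\rm in}(-s,1)$ for $0\le s<1$. Let $k$ be the number of positive terms in the sum defining $S_{\rm out}(s,1)$. Telescoping gives

$$S_{\rm out}(s,1)=c(s+k)^2+\lambda_*k-C(s+k)=S_{\rm in}(-s,1)-\Phi_{\lambda_*,c}(s+k),$$

and $\Phi_{\lambda_*,c}\ge0$.

**Outward steps.** For $w\ge0$ and $p>0$, shifting the sum gives

$$S_{\rm out}(w+p,p)-S_{\rm out}(w,p)=c(2wp+p^2)-\chi(w,p)_+\le w^2-\lambda_*p^2.$$

This is (S4).

**The lower bound.** By (S2), $S(x,y)\ge cx^2\ge0$. For $x,y>0$, (S2) and (S3) give $S(x,y)\ge S(x-y,y)+\lambda_*y^2$. Applying this $\lceil x/y\rceil$ times yields $S(x,y)\ge\lambda_*xy$, which completes (S1). □

## B Evaluating the threshold

This appendix proves Theorem 2.1(iii).

### B.1 The supremum over step sizes

Along the backward orbit of $(-s,1)$, the quantity $q_j^2+M\xi_j\xi_{j+1}$ is constant while $q_j>0$. Its value is $E=1-Ms(1-s)$. Put $\alpha=\sqrt{E/M}$, so that $1/M-1/4\le\alpha^2\le1/M$.

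The last positive momentum $q$ satisfies $q\le MA$ and $E=q^2+M(A-q)A$. Hence $A\ge\alpha$.

In terms of the midpoints $\bar\xi_j=(\xi_j+\xi_{j+1})/2$, the conservation law reads $q_j=\bar q\,f(\bar\xi_j)$, where

$$f(w)=\sqrt{(1-w^2/\alpha^2)_+},\qquad \bar q=\sqrt{\frac E{1-M/4}}\in\big[1,(1-M/4)^{-1/2}\big].$$

The intervals $[\xi_j,\xi_{j+1}]$ have lengths $q_j\le1$ and tile $[-s,A]$. Thus $\sum q_j^2$ is the integral of the step function with these values. That function equals $1$ on $[-s,0]$. At $w\in[0,A]$, it lies between $f(w+\frac12)$ and $\bar qf((w-\frac12)_+)$. Since $\int_0^\infty f=\pi\alpha/4$,

$$z+\frac\pi4\alpha-\frac12\le P(z)\le z+\bar q\Big(\frac\pi4\alpha+\frac12\Big). \tag{B.1}$$

Monotonicity and convexity of $w\mapsto(z-w)_+^2$ give

$$\tfrac13(z-1)_+^3\le C(z)\le\tfrac13\big(z-\tfrac12\big)_+^3. \tag{B.2}$$

**Upper bound.** At $z=z_*>1$, Lemma 3.1 gives $\alpha^2\ge z_*^2-7/12>(z_*-\frac12)^2$. Therefore $P(z_*)>(1+\pi/4)(z_*-\frac12)$, and

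$$\theta_*(M)^2\le\frac{MC(z_*)}{P(z_*)}<\frac{M\alpha^2}{3(1+\pi/4)}\le\theta_c^2.$$

**The limit.** Fix $\theta<\theta_c$ and put $\bar c=(1-\theta_c^2)/2$. Take $\lambda=\theta^2/M$, $c=\bar c/\sqrt M$ and $z=w/\sqrt M$. By (B.1), (B.2) and $A\ge\alpha$, uniformly in $w\ge0$,

$$M^{3/2}\Phi_{\lambda,c}(z)\ge\tfrac13(w-\sqrt M)_+^3-\theta^2\Big(w+\frac\pi4\Big)+\bar c(1-w^2)-O(\sqrt M).$$

For small $M$, the right side is positive on $w\ge10$. On $[0,10]$, it converges uniformly to

$$(w-1)^2\Big(\frac w3+\frac16+\frac{\theta_c^2}2\Big)+(\theta_c^2-\theta^2)\Big(w+\frac\pi4\Big)>0,$$

where the factorization uses $\theta_c^2(1+\pi/4)=1/3$. Hence $\theta_*(M)\ge\theta$ for all small $M$.

### B.2 The step size $M=1/16$

The numbers $\phi_j$ are rational, with $\phi_{-1}=\phi_0=1$ and $\phi_{j+1}=\frac{31}{16}\phi_j-\phi_{j-1}$. Rounded, $\phi_1,\dots,\phi_6$ are

$$0.9375,\quad 0.81640625,\quad 0.64428711,\quad 0.43190002,\quad 0.19251919,\quad -0.05889410.$$

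Thus $n=6$, and $q_6>0$ exactly when $s>s_0=988079/4218015=0.23425\ldots$. Table 1 lists the resulting pieces of (2.3).

**Table 1: Cycle functions near $z=4$.** Here $t=z-4$, and coefficients are rounded.

| Range of $t$ | $C$ | $P$ | $A$ |
|---|---|---|---|
| $[s_0-1,0]$ | $14+12t+3t^2$ | $7.184133+1.210347t+0.213815t^2$ | $4.0226126+0.0588941t$ |
| $[0,s_0]$ | $14+12t+4t^2$ | $7.184133+0.812330t+0.150606t^2$ | $4.0226126-0.1925192t$ |
| $[s_0,1]$ | $14+12t+4t^2$ | $7.187601+0.782716t+0.213815t^2$ | $3.9637185+0.0588941t$ |

**Lower bound.** Take $\lambda=1.9668$ and $c=1.1868$. By (2.3),

$$\Phi_{\lambda,c}(z+1)-\Phi_{\lambda,c}(z)=z^2-c(2z+1)-\lambda.$$

On $z\ge0$, this changes sign once, from negative to positive, at $\zeta=3.3227\ldots$. So the minimum of $\Phi_{\lambda,c}$ is attained in $[\zeta,\zeta+1]$, which Table 1 covers. On its three rows, with coefficient errors below $10^{-5}$, $\Phi_{\lambda,c}$ equals

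$$0.08555+0.68742t+1.39679t^2,$$
$$0.08555-0.93028t+2.56097t^2,$$
$$-0.47948+1.52025t+2.39679t^2.$$

The first two polynomials exceed $9\cdot10^{-4}$ everywhere. The third exceeds $7\cdot10^{-3}$ for $t\ge0.234$. Hence $\lambda_*\ge1.9668$.

**Upper bound.** The triple $(C,\,P,\,A^2-z^2)$ rounds to $(11.1875,\ 6.89491,\ 2.00067)$ at $z=3.75$, and to $(16.2896,\ 7.33523,\ -1.56858)$ at $z=4.18$. For $\lambda=1.9672$, nonnegativity of $\Phi_{\lambda,c}$ at these two points would require both $c>1.187$ and $c<1.186$. Hence $\lambda_*<1.9672$.

Since $\theta_*=\sqrt{\lambda_*}/4$, we obtain $0.35060<\theta_*(1/16)<0.35065$. □

## C Lower bounds for diagonal Hessians

We prove Lemma 6.1 using scalar trajectories with $u=0$ that start at $(1,0)$.

### C.1 Large step sizes

Let $M>4$ and consider a state with $x>0\ge y$. Use $a=M/2$ while $\beta y+Mx/2\le0$. These updates are rejected, and each increases $y$ by at least $Mx/2$. When the inequality first fails, use $a=M$. Then $p>Mx/2$, so $x^+<-(M/2-1)x$ and $y^+>0$. Repeating with reversed signs gives divergence. This proves (a).

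### C.2 Large friction

Let $r^2\ge4m$ and use $a=m$ throughout. While the position is positive, $w_t=p_t/x_t$ satisfies

$$w_0=m,\qquad w_{t+1}=\frac{\beta w_t}{1-w_t}+m.$$

If $w_t\le2m/r\le r/2$, then $\beta/(1-w_t)\le1-r/2$, so $w_{t+1}\le2m/r$. By induction, $x_t\ge(1-2m/r)^t\ge\exp(-4mt/r)$. This proves (b).

### C.3 Small friction

Let $M\le4$ and $r\le\sqrt M/8$. Then $\beta\ge3/4$ and $m\le1/4$. We force an overshoot and then brake as slowly as possible.

**Approach.** Use $a=M/4$ while $\beta y+Mx/2<x$. These updates are accepted and keep $x>0$, so their total displacement is less than one. The energy $E=y^2+ax(x+y)$ starts at $a$ and satisfies $\Delta E=-ry(p+y)$. Hence $y\le\sqrt a$ throughout, and

$$E\ge a-2r\sqrt a\ge a/2.$$

The stage ends, since otherwise $y\to0$ and $ax=p-\beta y\to0$, contradicting this bound. At its end, $(x+y)^2\ge E\ge M/8$.

**Overshoot.** Apply $a=M$ once. The new state is $(-B,Y)$, with $B=\beta y+Mx-x$ and $Y>B$. We have $B\ge Mx/2$ and $B\ge\beta y-x$, so

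$$x+y\le\tfrac43B+\tfrac73x\le10B/M.$$

It follows that $B\ge M^{3/2}/(10\sqrt8)\ge(M/8)^2$.

**Braking.** In (3.5), $a^{(1)}\ge\beta\ge m$, the sequence $a^{(\ell)}$ decreases to zero, and $a^{(\ell)}/a^{(\ell+1)}\le2/\beta<3$. Let $\ell$ be the largest index with $a^{(\ell)}\ge m$. Then $a^{(\ell)}<3m\le M$, so braking in $\ell$ steps is admissible. The inequality $a^{(\ell+1)}<m$ gives $\beta^{-(\ell+1)}>1+r/m$, and therefore

$$\ell+1\ge\frac{\log(1+r/m)}{2r}.$$

The three stages take at least $\ell+1$ iterations and send $(1,0)$ to $(-B,0)$. Repeat them indefinitely. If $B\ge1$, then $\mathcal T=\infty$. Otherwise,

$$\mathcal T\ge\frac{\ell+1}{\log(1/B)}\ge\frac{\log(1+r/m)}{4r\log(8/M)}.$$

This proves (c). □
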